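# Globally Near-Optimal Covariance Steering via Sphere Packing for Large Teams of Equal-Sized Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**—Collision avoidance makes multi-agent covariance steering non-convex, and existing scalable methods guarantee at best a stationary point. This paper shows that the *global* optimum can be approached with an error that does not grow with the number of agents $N$. We treat linear agents in dimension $q\in\{2,3\}$ whose positions can be commanded freely, such as Euler-discretized double integrators. The agents have a common size and a common isotropic position noise, and obey half-space chance constraints at the sampling instants. Our method, *Lattice-Flow Covariance Steering (LF-CS)*, rounds a linear program posed on the densest sphere packing, in time polynomial in $N$, the horizon and the workspace size. It returns a feasible affine policy whose root mean excess cost per agent is optimal up to an additive constant, independent of $N$ and of the start and target means. Making this constant arbitrarily small is NP-hard. We also consider a bound $\epsilon$ on the true probability of any collision at the intermediate instants. Without obstacles, for a fixed horizon, and whenever the optimal cost is at least of order $N^{1+2/q}$, LF-CS is within a factor $(1+o(1))/(1-\epsilon)$ of the best nonlinear, centralized, randomized policy.

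## I. Introduction

Large robot teams must be planned at low cost while remaining safe under noise. Covariance steering [2], [3] addresses this need by assigning each agent an initial and a target Gaussian distribution and coupling the agents through probabilistic collision constraints. Saravanos, Balci, Abdul, Bakolas and Theodorou [1], building on [4], scaled this formulation to over a thousand agents with the Alternating Direction Method of Multipliers (ADMM). Their three methods exchange full covariance information, partial covariance information, or means only.

Two questions remain. First, how far from the best plan must a scalable method be? The guarantees of [1] concern Karush–Kuhn–Tucker (KKT) points or a fixed convexification, and a KKT point can exceed the optimal cost of avoidance by an unbounded factor (Section VI). Second, how much is gained by coordinating covariances, or by abandoning decentralized affine feedback altogether?

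This article answers both questions for teams of equal-sized agents. In the natural per-agent measure, non-convexity costs only a constant, however many agents there are and however congested their paths. Coordinating covariances is also worth at most a constant.

### A. Related Work

**Local Methods.** Convergence theory for ADMM with non-convex constraints includes two-level schemes [5], iterative linearization [1] and fixed penalties [6]. These results establish stationarity. Recent planners handle a million deterministic robots [7] or a team-wide risk budget [8]. To our knowledge, no earlier polynomial-time method has a gap to the global optimum of multi-agent covariance steering that is uniform in $N$.

**Global Guarantees.** For continuous-time deterministic motion, optimal solutions are known for two double integrators [9], and bicriteria approximation schemes for a constant number of robots [10]. For many robots there are constant-factor approximations of the makespan [11], [12]. Hard-sphere constraints are also known to turn into a density cap in static many-body limits [13]. Such limits give neither an algorithm nor an error bound for a given finite team.

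The closest result is due to Demaine et al. [14]. They separate points in the plane at a *single* instant by matching them to a triangular lattice, with a constant additive error in the largest movement. We use the same device. With dynamics, however, the assignments at different instants are coupled, and matching becomes an integer multicommodity flow problem, as in graph-based planning [15]. Our main task is to round that flow with no spare capacity, since giving up any fixed fraction of the packing density can cause an error of order $N^{1/q}$. The rounding combines the method of Beck and Fiala [16] with Laczkovich's principle that small discrepancy implies bounded displacement [17]. A randomized variant draws on [18]–[20].

### B. Contributions

Under Assumptions 1 and 2 below, with safety imposed at the sampling instants, we establish the following.

1. We present **LF-CS**, a deterministic method whose running time is polynomial in the team size, horizon and workspace size. Its additive gap to the global optimum of the full-covariance formulation of [1] is independent of $N$ (Theorem 1).
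2. In obstacle-free 3D space, we reduce the planning error, in expectation, to the worst-case effect of moving each waypoint by $3.5$ safety distances (Theorem 2).
3. We prove that some positive additive gap is unavoidable unless P = NP, already for double integrators over five steps (Theorem 3).
4. For the exact team-wide collision probability without obstacles, we bound the gap between LF-CS and the best of *all* causal policies as $N\to\infty$ (Theorem 4).

**Paper Organization.** Section II states the problem and Section III derives LF-CS. Section IV proves the upper and lower bounds on the gap. Section V treats team-wide risk, Section VI gives an example, and Section VII concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_H^2=x^\top Hx$, $\llbracket a,b\rrbracket=[a,b]\cap\mathbb Z$, and $e_1$ for the first unit vector. The standard Gaussian distribution function is $\Phi$. Points are *$d$-separated* if their pairwise distances are at least $d$.

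## II. Problem Statement

Section II-A describes the agents, and Section II-B formulates the multi-agent covariance steering (MACS) problem.

### A. Dynamics, Cost and Constraints

Agents $i=1,\dots,N$ move in $\mathbb R^q$, $q\in\{2,3\}$, over a horizon $T$.

**Assumption 1** *(Chain Form):* For a fixed integer $1\le r<T$, each state $x_k^i$ consists of blocks $x_k^{i,1},\dots,x_k^{i,r}\in\mathbb R^q$. The position is $p_k^i=x_k^{i,1}$, and
$$x_{k+1}^{i,m}=x_k^{i,m+1}+w_k^{i,m}\quad(m<r),\qquad x_{k+1}^{i,r}=F_k^ix_k^i+B_k^iu_k^i+w_k^{i,r},\tag{1}$$
with $B_k^i$ invertible. The vectors $x_0^i\sim\mathcal N(\mu_{\rm s}^i,\Sigma_{\rm s}^i)$ and $w_k^i\sim\mathcal N(0,W_k^i)$ are mutually independent.

Single integrators have $r=1$. The forward-Euler discretization, with step $\tau$, of a fully actuated linear mechanical system has $r=2$ in the coordinates $(p,p+\tau v)$. This applies to both models simulated in [1].

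A *causal policy* chooses square-integrable controls $u_k^i$ from the information $\mathcal F_k$. This consists of all initial states, all disturbances before time $k$, and a shared independent random seed. Choosing $u_k^i$ is equivalent to choosing the *command* $c_{k+r}^i=F_k^ix_k^i+B_k^iu_k^i$. By (1),
$$x_k^{i,m}=c_{k+m-1}^i+\sum_{l=m}^r w^{i,l}_{k+m-1-l},\qquad k\in\llbracket r,T\rrbracket.\tag{2}$$
In particular $p_k^i=c_k^i+\eta_k^i$, where $c_k^i$ is $\mathcal F_{k-r}$-measurable and $\eta_k^i=\sum_{l=1}^rw^{i,l}_{k-l}$ is independent of $\mathcal F_{k-r}$.

**Assumption 2** *(Common Footprint):* All pairs of agents have the same collision distance $s>0$, and $\mathrm{Cov}[\eta_k^i]=\sigma^2I$ for all $i$ and $k\in\llbracket r,T\rrbracket$.

The remaining data may differ between agents. With $Q_k^i\succeq0$ and $R_k^i\succ0$, the cost and terminal constraints are
$$J=\sum_iJ_i,\qquad J_i=\mathbb E\Big[\sum_{k=0}^T\|x_k^i\|^2_{Q_k^i}+\sum_{k=0}^{T-1}\|u_k^i\|^2_{R_k^i}\Big],\tag{3}$$
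$$\mathbb E[x_T^i]=\mu_{\rm f}^i,\qquad \mathrm{Cov}[x_T^i]\preceq\Sigma_{\rm f}^i.\tag{4}$$
Positions before time $r$ cannot be influenced, and the mean at time $T$ is prescribed. We call $\mathcal K=\llbracket r,T-1\rrbracket$ the set of *free times*.

### B. Problem Formulation

Fix $\epsilon\in(0,1/2)$ and let $\kappa=\Phi^{-1}(1-\epsilon)$. For a random vector $X$, define
$$\phi(X)=\max_{\|n\|=1}\Big\{n^\top\mathbb E[X]-\kappa\sqrt{n^\top\mathrm{Cov}[X]\,n}\Big\}.$$
If $X$ is Gaussian and $\phi(X)\ge s$, then $\mathbb P[\|X\|<s]\le\epsilon$. The condition $\phi(X)\ge s$ is the full-covariance constraint of [1, Propositions 1 and 2] with the best linearization point. There are finitely many spherical obstacles, with centers $p_o$ and radii $s_o$.

**Problem 1** *(MACS Problem):* Minimize $J$ over causal policies, subject to (4) and
$$\phi(p_k^i-p_k^j)\ge s,\qquad\phi(p_k^i-p_o)\ge s_o\qquad\text{for all }k\in\llbracket0,T\rrbracket,\ i\ne j,\ o.$$

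Let $J_0^*$ be its infimum. Let $J_\delta^*$ be the infimum with *clearance* $\delta$, meaning that $s_o$ is replaced by $s_o+\delta$ at the free times. The competitors in Problem 1 include all affine policies, with all linearization points and with cross-agent feedback. Our own policy will be affine, and hence will satisfy the pairwise chance constraints.

Let $\bar J$ be the minimum cost of steering the means from $\mu_{\rm s}^i$ to $\mu_{\rm f}^i$ without noise or safety constraints. We measure a policy by its *detour*
$$\Delta(J)=\sqrt{(J-\bar J)/N}.$$

## III. Lattice-Flow Covariance Steering

Section III-A eliminates the covariances, Section III-B replaces the collision constraints by linear ones, and Section III-C states the algorithm.

### A. Problem Transformation

By (1), a mean trajectory has the form $\mathbb E[x_k^i]=(y_k^i,\dots,y_{k+r-1}^i)$, with
$$\mathbb E[u_k^i]=(B_k^i)^{-1}\big(y^i_{k+r}-F_k^i\,\mathbb E[x_k^i]\big).$$
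The boundary means fix the first $r$ and last $r$ entries of $y_0^i,\dots,y^i_{T+r-1}$. The *waypoints* $y^i=(y_k^i)_{k\in\mathcal K}$ are arbitrary. The total cost of the mean trajectories is a strictly convex quadratic
$$\bar J+G(y),\qquad G(y)=\sum_i\|y^i-\bar y^i\|_{H_i}^2.$$
Here $\bar y^i$ is the *nominal* plan, and $H_i\succ0$ does not depend on the boundary means. With $h=\max_i\lambda_{\max}(H_i)$,
$$\big|\sqrt{G(y)}-\sqrt{G(y')}\big|\le\sqrt h\,\|y-y'\|.\tag{5}$$
Thus moving every waypoint by at most $t$ changes $\sqrt{G/N}$ by at most $t\sqrt{hT}$.

Define the *safety distance* $d=s+\sqrt2\,\kappa\sigma$.

**Problem 2** *(Waypoint Problem):* Minimize $G(y)$ subject to
$$\|y_k^i-y_k^j\|\ge d,\qquad\|y_k^i-p_o\|\ge s_o+\kappa\sigma+\delta\qquad\text{for all }k\in\mathcal K,\ i\ne j,\ o.$$

The feasible set is closed and nonempty and $G$ is coercive, so the minimum $G_\delta^*$ is attained.

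The *tracking policy* for $y$ issues the deterministic commands $c_k^i=y_k^i$ for $k\le T$. For $1\le m<r$, its command $c_{T+m}^i$ is $y_{T+m}^i$ plus a linear function of $w_{T-r}^i,\dots,w_{T-r+m-1}^i$. These gains minimize the covariance part of $J_i$ subject to $\mathrm{Cov}[x_T^i]\preceq\Sigma_{\rm f}^i$. This is a single-agent semidefinite program (SDP) of fixed size that involves no means. Let $\gamma_i$ be its value and $\gamma=\max_i\gamma_i$. The tracking policy is affine and uses only each agent's own history.

**Proposition 1** *(Reduction to Waypoints):*

(a) If some causal policy satisfies (4), then the SDPs are feasible. The tracking policy then satisfies (4) and costs $\bar J+G(y)+\sum_i\gamma_i$.

(b) Suppose Problem 1 is feasible. If $y$ is feasible for Problem 2, its tracking policy is feasible for Problem 1 with clearance $\delta$. Moreover,
$$\bar J+G_\delta^*\le J_\delta^*\le\bar J+G_\delta^*+N\gamma.\tag{6}$$

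*Proof:* (a) Take a policy satisfying (4). Project $x_T^i$ orthogonally in $L^2$ onto the span of the entries of $w_{T-r}^i,\dots,w_{T-1}^i$. This does not increase its covariance and leaves the noise terms in (2) unchanged. By causality and independence, the projection of $c_T^i$ is zero, and that of $c_{T+m}^i$ involves only $w_{T-r}^i,\dots,w^i_{T-r+m-1}$. The projected commands therefore define feasible gains. The cost formula follows by splitting (3) into its mean and covariance parts.

(b) For $k\ge r$, every causal policy satisfies
$$\mathrm{Cov}[p_k^i]\succeq\sigma^2I,\qquad\mathrm{Cov}[p_k^i-p_k^j]\succeq2\sigma^2I,$$
by (2). The tracking policy attains equality. Hence the mean positions of any feasible policy are feasible for Problem 2, which gives the lower bound in (6).

Conversely, the tracking policy satisfies the safety constraints at the free times. At times $k<r$ these constraints do not depend on the policy. At time $T$ the policy has the prescribed means and the least possible position covariances, so it satisfies the constraints if any policy does. The upper bound follows from (a). ∎

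### B. Lattice Relaxation

Let $\Lambda$ be the hexagonal lattice ($q=2$) or the face-centered cubic lattice ($q=3$) with minimum distance $d$. It has a basis of $q$ vectors of length $d$. Its Voronoi cells lie within distance $d/\sqrt2$ of their centers.

We use the sphere packing theorems in dimensions two [21] and three [22] in the following form: *no periodic $d$-separated subset of $\mathbb R^q$ has more points per unit volume than $\Lambda$.*

The next lemma is, in the plane, essentially the device of [14]. Its exchange argument is that of complete saturation [23].

**Lemma 1** *(Snapping):* Any finite $d$-separated set can be mapped injectively into $\Lambda$ so that each point moves by less than $d$.

*Proof:* For a subset $S$, let $\Gamma(S)$ be the set of lattice points at distance less than $d$ from $S$. Removing $\Gamma(S)$ from $\Lambda$ and inserting $S$ preserves $d$-separation. For a large integer $n$, perform this exchange at all translates by $n\Lambda$. The result is a periodic $d$-separated set with $n^q-|\Gamma(S)|+|S|$ points per period. Hence $|\Gamma(S)|\ge|S|$, and Hall's marriage theorem applies. ∎

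Set
$$L=\lceil(48qT)^{1/q}\rceil,\qquad\delta=(q+1)Ld.\tag{7}$$
Let $D$ be a *workspace radius*, meaning that some minimizer of Problem 2 has all its waypoints in the ball of radius $D$ about the origin.

An explicit choice is always available. Let the ball of radius $D_0$ contain the nominal waypoints and the enlarged obstacles of Problem 2. Comparison with the feasible plan $y_k^i=(D_0+id)e_1$ shows that
$$D=D_0+(2D_0+Nd)\sqrt{NTh/\min\nolimits_i\lambda_{\min}(H_i)}$$
suffices. The admissible sites are
$$\mathcal S=\{a\in\Lambda:\ \|a\|\le D+d,\ \ \|a-p_o\|\ge s_o+\kappa\sigma+\delta-d\text{ for all }o\}.$$

**Problem 3** *(Lattice Flow):* Find probability distributions $\lambda^i$ on the paths $\omega\in\mathcal S^{\mathcal K}$ that solve
$$\min\ \sum_{i,\omega}\lambda_\omega^i\|\omega-\bar y^i\|_{H_i}^2\quad\text{s.t.}\quad\rho_k(a):=\sum_i\sum_{\omega:\,\omega_k=a}\lambda_\omega^i\le1\quad(k\in\mathcal K,\ a\in\mathcal S).$$

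Let $G_{\rm LP}$ be its value. Applying Lemma 1 at each free time to a minimizer of Problem 2 in the workspace gives an integral feasible point of Problem 3. By (5),
$$\sqrt{G_{\rm LP}/N}\le\sqrt{G_\delta^*/N}+d\sqrt{hT}.\tag{8}$$

Each stage cost depends on at most $r+1$ consecutive waypoints. Paths of agent $i$ are therefore paths in a layered graph whose nodes are $r$-tuples of consecutive positions, with additive arc costs. In arc-flow form, Problem 3 is a linear program with $O(NT|\mathcal S|^{r+1})$ variables. Decomposing an optimal flow into paths gives optimal distributions of polynomial support.

### C. Method

**Algorithm 1** *(Lattice-Flow Covariance Steering)*

1. Each agent solves its SDP.
2. Solve Problem 3.
3. Select one path $\omega^i$ per agent by the rounding of Lemma 3.
4. For each $k\in\mathcal K$, move the points $\omega_k^i$ to distinct points $z_k^i\in\Lambda$ by the matching of Lemma 4.
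5. Return the tracking policy for $z$.

In the *randomized variant*, step 3 draws the paths $\omega^i\sim\lambda^i$ independently. Step 4 then minimizes $\sum_i\|z_k^i-\omega_k^i\|^2$ over distinct lattice points. This is an assignment problem in which each agent needs only its $N$ nearest lattice points.

**Remark 1** *(Computation):* Apart from the fixed-size SDPs, the algorithm solves polynomially many linear programs and matchings, each of size polynomial in $N$, $T$ and $D/d$. Irrational numbers enter these only through their objectives. The constants below leave enough slack to round those objectives to polynomial precision. Planning requires coordination across the team, but execution requires no communication.

## IV. Global Optimality Analysis

Section IV-A establishes the rounding lemmas, Section IV-B derives the guarantees, and Section IV-C proves that an additive gap is necessary.

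### A. Intermediate Lemmas

We first make Lemma 1 robust.

**Lemma 2** *(Snapping with Defects):* Let $0<d'\le d$. Consider $N$ points that become $d'$-separated after deleting at most $M_1$ of them, and declare $M_2$ points of $\Lambda$ forbidden. Then all $N$ points can be assigned to distinct allowed points of $\Lambda$, each moving by at most
$$3d+t,\qquad t=d(M_1+M_2)^{1/q}+(d-d')N^{1/q}.$$

*Proof:* Define the volume radius of a set as the radius of a ball of equal volume. A Voronoi cell of $\Lambda$ has volume radius $\vartheta d$ with $\vartheta\le1$.

Take $n\ge1$ of the points, of which $n'\ge n-M_1$ are undeleted. By Lemma 1 for $(d'/d)\Lambda$, their closed $2d$-neighborhood contains $n'$ Voronoi cells of that lattice. By the Brunn–Minkowski inequality, their $(2d+t)$-neighborhood has volume radius at least
$$\vartheta d'(n')^{1/q}+t\ \ge\ \vartheta d\big((n')^{1/q}+(M_1+M_2)^{1/q}\big)\ \ge\ \vartheta d\,(n+M_2)^{1/q}.$$
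It therefore meets at least $n+M_2$ cells of $\Lambda$. At least $n$ of their centers are allowed, and each lies within $3d+t$ of a chosen point. Hall's theorem concludes the proof. ∎

Next, identify $\Lambda$ with $\mathbb Z^q$ through its basis and partition it into *blocks* of $L\times\dots\times L$ points. Choose a cube of $2^{\bar\ell}$ blocks per side that contains $\mathcal S$. Its dyadic subcubes with $2^\ell$ blocks per side are the *cubes of level* $\ell$. Once paths have been selected, $\nu_k(\Omega)$ denotes the number of agents with $\omega_k^i\in\Omega$.

**Lemma 3** *(Multiscale Rounding):* In polynomial time one can select paths $\omega^i\in\mathcal S^{\mathcal K}$ with $G(\omega)\le G_{\rm LP}$ and
$$|\nu_k(\Omega)-\rho_k(\Omega)|\le b_\ell:=6T(3/2)^\ell\tag{9}$$
for every $k\in\mathcal K$ and every cube $\Omega$ of level $\ell$.

*Proof:* Start from the optimal solution of Problem 3. Call a variable *floating* if it lies in $(0,1)$; the other variables are never changed. Suppose $n>0$ variables are floating. Call a pair $(k,\Omega)$ of level $\ell$ *crowded* if more than $b_\ell$ floating variables belong to paths that visit $\Omega$ at time $k$.

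A path visits at most $T$ pairs of each level. The number of crowded pairs is therefore at most $\sum_{\ell\le\bar\ell}nT/b_\ell<n/2$. An agent with a floating variable has at least two, so there are at most $n/2$ such agents.

Let the floating variables range over $[0,1]$, keeping fixed the total weight of each such agent and the load of each crowded pair. This polytope contains the current point and is defined by fewer than $n$ equations. Each of its vertices thus has a coordinate in $\{0,1\}$. Move to a vertex of least cost and repeat. The cost never increases, and the number of floating variables decreases at every step.

The load of a pair is unchanged while the pair is crowded. Once it is not crowded, at most $b_\ell$ of its variables can still change, each by at most one. This proves (9). The right-hand sides of all the equations are integers or original loads minus integers, so the bit sizes stay polynomial. ∎

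The selected paths may overlap. However, the excess in a cube grows more slowly than its surface area, so it can be removed by local moves.

**Lemma 4** *(Local Repair):* Suppose (9) holds. For each $k\in\mathcal K$ there are distinct points $z_k^i\in\Lambda$, each in the block of $\omega_k^i$ or in a block sharing a face with it. In particular, $\|z_k^i-\omega_k^i\|\le\delta-qd$.

*Proof:* Regard $g_0=\nu_k-\rho_k$ as a function on blocks, and let $g_\ell$ be its average over the cubes of level $\ell$. By (9),
$$\|g_\ell\|_\infty\le b_\ell2^{-q\ell}\le b_\ell4^{-\ell}.$$
Also $g_{\bar\ell}=0$, since $\nu_k$ and $\rho_k$ both have mass $N$.

One passes from $g_\ell$ to $g_{\ell+1}$ by averaging inside each cube of level $\ell+1$, along one coordinate axis after another. Averaging does not increase the supremum norm. On a line of $n=2^{\ell+1}$ blocks, it sends across the $m$th face an amount equal to $m(n-m)/n$ times the difference of the means on the two sides. This amount is at most $2^\ell\|g_\ell\|_\infty$ in absolute value.

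Each face is used at most once per level. Summing over levels gives a flow whose net outflow from each block is $g_0$, and whose value on each face is at most
$$\sum_{\ell\ge0}2^\ell b_\ell4^{-\ell}=24T.$$

Let $U$ be a finite set of blocks, and let $\partial U$ consist of the other blocks sharing a face with one of them. At most $2q|\partial U|$ faces leave $U$, so
$$\nu_k(U)\le\rho_k(U)+48qT\,|\partial U|\le L^q\big(|U|+|\partial U|\big).$$
The right-hand side is the number of lattice points in $U\cup\partial U$. This is Hall's condition for the required matching. One lattice coordinate of an agent changes by at most $2L-1$ and the others by at most $L-1$. The displacement is therefore at most $((q+1)L-q)d$. ∎

In three dimensions, independent sampling can also be repaired cheaply. We use Peyre's inequality [20, Theorem 1] for the quadratic Wasserstein distance between finite positive measures of equal mass:
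$$W_2(\mu,\mu')\le2\sup\Big\{\Big|\int\varphi\,d(\mu-\mu')\Big|:\ \varphi\in C^1,\ \int\|\nabla\varphi\|^2d\mu\le1\Big\}.\tag{10}$$

**Lemma 5** *(Repair after Sampling):* Let $q=3$. Let $Y_1,\dots,Y_N$ be independent, finitely supported random points of $\Lambda$ with $\sum_i\mathbb P[Y_i=a]\le1$ for all $a$. Let $A$ be the minimum of $\sum_i\|z_i-Y_i\|^2$ over distinct $z_i\in\Lambda$. Then $\mathbb E[A]\le(1+\sqrt2)^2d^2N$.

*Proof:* Let $V$ be the Voronoi cell at the origin and $v$ its volume. Put $g=\sum_i\mathbf 1_{Y_i+V}$ and $f=g-\mathbb E[g]$. Since $\mathbb E[g]\le1$ almost everywhere, $1+f\ge g\ge0$. Let $\Psi$ be the Newtonian potential of $f$. As $f$ has compact support and zero integral, $\|\nabla\Psi(x)\|=O(\|x\|^{-3})$.

Let $\mathbb B$ be a ball of large radius $R$ about the origin, and let $\bar\varphi$ be the mean of $\varphi$ on it. Green's formula gives
$$\int f\varphi=\int_{\mathbb B}\nabla\Psi\cdot\nabla\varphi-\int_{\partial\mathbb B}(\varphi-\bar\varphi)\,\partial_n\Psi.$$
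The scaled trace and Poincaré inequalities give $\|\varphi-\bar\varphi\|_{L^2(\partial\mathbb B)}\le O(R^{1/2})\|\nabla\varphi\|_{L^2(\mathbb B)}$, while $\|\partial_n\Psi\|_{L^2(\partial\mathbb B)}=O(R^{-2})$. By (10), the densities $1$ and $1+f$ on $\mathbb B$ are at distance
$$W_2\le2\|\nabla\Psi\|_{L^2}+O(R^{-3/2}).$$

Since $1+f\ge g$, an optimal coupling contains parts with source densities $\mathbf 1_{Y_i+V}$ whose target densities sum to at most one. Let $t_{ia}$ be the fraction of the $i$th part that ends in $a+V$. Then $\sum_at_{ia}=1$ and $\sum_it_{ia}\le1$. The assignment polytope is integral, so $A\le\sum t_{ia}\|a-Y_i\|^2$. Replacing a source and a target by their cell centers changes their distance by at most $\sqrt2\,d$. Minkowski's inequality and $R\to\infty$ yield
$$\sqrt A\le\sqrt{2N}\,d+2\|\nabla\Psi\|_{L^2}/\sqrt v.\tag{11}$$

Finally, $\nabla\Psi$ is a sum of $N$ independent centered elements of $L^2(\mathbb R^3)$. Hence
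$$\mathbb E\|\nabla\Psi\|_{L^2}^2\le N\int_V\int_V\frac{dx'\,dx}{4\pi\|x-x'\|}\le\frac{Nvd^2}4.$$
The last step bounds the inner integral by the integral over a ball of radius $d/\sqrt2$ centered at $x$, whose volume is at least $v$. Taking root mean squares in (11) proves the claim. ∎

### B. Optimality Guarantees

Let $M_{\mathcal O}$ be the number of points of $\Lambda$ within distance $s_o+\kappa\sigma+\delta$ of some obstacle center $p_o$.

**Theorem 1** *(Gap Independent of the Team Size):* Let Assumptions 1 and 2 hold, let Problem 1 be feasible, and let $\delta$ be given by (7). In time polynomial in $N$, $T$, $D/d$ and the input size, Algorithm 1 returns a feasible affine policy whose cost $J$ satisfies
$$\Delta(J)\le\Delta(J_\delta^*)+\delta\sqrt{hT}+\sqrt\gamma,\tag{12}$$
$$\Delta(J)\le\Delta(J_0^*)+\big(\delta+3d+dM_{\mathcal O}^{1/q}\big)\sqrt{hT}+\sqrt\gamma.\tag{13}$$

*Proof:* At each free time the points $z_k^i$ are distinct lattice points, so they are $d$-separated. Each lies within $\delta-qd$ of $\mathcal S$, so $\|z_k^i-p_o\|\ge s_o+\kappa\sigma$. The output is feasible by Proposition 1.

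Combining (8), Lemmas 3 and 4, and (5) gives
$$\sqrt{G(z)/N}\le\sqrt{G_\delta^*/N}+\big(\delta-(q-1)d\big)\sqrt{hT}.\tag{14}$$
By Proposition 1, $\Delta(J)\le\sqrt{G(z)/N}+\sqrt\gamma$ and $\sqrt{G_\delta^*/N}\le\Delta(J_\delta^*)$. This proves (12).

For (13), take a minimizer of Problem 2 with zero clearance. Apply Lemma 2 at each free time with $d'=d$ and $M_1=0$, forbidding the $M_{\mathcal O}$ lattice points near obstacles. The resulting plan has clearance $\delta$, so
$$\sqrt{G_\delta^*/N}\le\sqrt{G_0^*/N}+\big(3+M_{\mathcal O}^{1/q}\big)d\sqrt{hT}.$$
Substituting into (14) and using (6) gives (13). ∎

The error terms depend on the agent models, the horizon and, in (13), the obstacles. They involve neither $N$ nor the boundary means.

**Corollary 1:** If $C$ denotes the error term in (13), then $\sqrt{J/N}\le\sqrt{J_0^*/N}+C$. In particular, for fixed agent models, horizon and obstacles,
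$$J\le\big(1+O(N^{-1/q})\big)J_0^*$$
whenever $J_0^*$ is at least of order $N^{1+2/q}$.

*Proof:* The map $t\mapsto\sqrt{\bar J/N+t^2}$ is increasing and $1$-Lipschitz on $[0,\infty)$. ∎

A formation of $N$ separated agents has diameter at least of order $N^{1/q}$. The scale $N^{1+2/q}$ is thus the cost of a task in which a typical agent crosses the formation.

**Theorem 2** *(Absolute Constant in 3D):* Under the hypotheses of Theorem 1, let $q=3$ and suppose there are no obstacles. The randomized variant always returns a feasible policy. Its cost $J_{\rm av}$, averaged over the sampled paths, satisfies
$$\Delta(J_{\rm av})\le\Delta(J_0^*)+3.5\,d\sqrt{hT}+\sqrt\gamma.$$

*Proof:* Feasibility follows as before. Sampling gives $\mathbb E[G(\omega)]=G_{\rm LP}$, and Lemma 5 applies at each free time. By (5), (8) and Minkowski's inequality,
$$\sqrt{\mathbb E[G(z)]/N}\le\sqrt{G_0^*/N}+(2+\sqrt2)\,d\sqrt{hT}.$$
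Proposition 1 completes the proof. ∎

**Remark 2** *(Scope):* The constants are large when the time step $\tau$ is small; for a double integrator with a fixed control weight, $h$ is of order $\tau^{-4}$. The guarantees are informative for large teams at a given horizon. As in [1], nothing is asserted between sampling instants. Input bounds and the zero-order-hold double integrator are not covered.

### C. Necessity of an Additive Gap

We reduce from gap 3-coloring [24], [25]: *there are constants $m_0$ and $\beta>0$ such that, among graphs with all degrees in $\llbracket1,m_0\rrbracket$, it is NP-hard to distinguish 3-colorable graphs from those in which every 3-coloring leaves at least a fraction $\beta$ of the edges monochromatic.*

**Theorem 3** *(Hardness):* Fix $q$ and $\epsilon$. Consider Euler-discretized double integrators with $\tau=1$, $T=5$, $Q=0$, $R=I$, $\Sigma_{\rm s}=W=\theta^2I$, $\Sigma_{\rm f}=I$ and no obstacles, with $s$ chosen so that $d=1$. There are constants $\alpha_1>\alpha_0>0$ such that, for every sufficiently small fixed $\theta\ge0$, it is NP-hard to distinguish
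$$\Delta(J_0^*)\le\alpha_0\qquad\text{from}\qquad\Delta(J_0^*)\ge\alpha_1,$$
given the boundary means. This holds for feasible instances with $D$ polynomial in $N$.

*Proof:* **Nominal plans.** Put $y_6=\mathbb E[p_5+v_5]$. The mean controls are the second differences of $y_0,\dots,y_6$. A cubic polynomial in $k$ has vanishing fourth differences, so it is the nominal plan for its own boundary values. We may therefore prescribe the nominal waypoints at the free times $2,3,4$ arbitrarily. Adding $iC(k-2)(k-3)(k-4)e_1$ to the plan of agent $i$, with $C$ large but of polynomial size, separates the agents at times $0,1,5$.

Let $\xi_k=y_k-\bar y_k$ be the displacements of one agent. Expanding the squared second differences shows that its contribution to $G$ is
$$\tfrac53\big(\|\xi_2\|^2+\|\xi_4\|^2\big)+\tfrac53\|\xi_2-\xi_4\|^2+6\big\|\xi_3-\tfrac23(\xi_2+\xi_4)\big\|^2.\tag{15}$$

A *triple* is a group of three agents with the same nominal waypoint at some time. Their displacements $\xi^1,\xi^2,\xi^3$ at that time satisfy
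$$3\sum_a\|\xi^a\|^2=\Big\|\sum_a\xi^a\Big\|^2+\sum_{a<b}\|\xi^a-\xi^b\|^2\ge3.\tag{16}$$
Equality holds exactly for a centered equilateral triangle of side one.

**Colors.** Let $\mathbb S$ be the sphere of radius $4/(3\sqrt3)$ about the origin. Choose $g_1,g_2,g_3\in\mathbb S$ with zero sum, so that their mutual distances are $4/3$. Consider a point of $\mathbb S$ at distance at least $1/4$ from all three. It lies in an open unit ball with rational center that misses all three, obtained by slightly moving the externally tangent unit ball. By compactness, finitely many such balls cover all these points. Let $\mathcal Z$ be the set of their centers. Each center has norm less than two.

**Gadgets.** Put $m=m_0+|\mathcal Z|$. Each vertex of the graph receives $m$ *ports* $P_j$, $2m$ *helpers* $A_j,A_j'$, and $|\mathcal Z|$ *guards*, with $j$ taken modulo $m$. The nominal waypoints are arranged as follows.

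- At time 2, each $\{P_j,A_j,A_j'\}$ is a triple.
- At time 4, each $\{P_{j+1},A_j,A_j'\}$ is a triple.
- At time 3, for each $\zeta\in\mathcal Z$, one guard is placed at offset $\zeta$ from one port.
- At time 3, for each edge, one port of each endpoint is placed at a common point.

No port is used twice at time 3. At each time, all distinct groups and remaining agents are placed at least $10$ apart.

Consider one gadget with only its internal constraints. By (15) and (16), it costs at least $10m/3$. If equality holds, then the guards do not move, all triples are centered unit triangles, and every agent has $\xi_2=\xi_4=\frac34\xi_3$. Since $P_j$ and $P_{j+1}$ share their helpers, all ports have the same displacement $\xi_3\in\mathbb S$. The guards force this vector to be within $1/4$ of some $g_c$.

Say that a gadget *has color $c$* if $\|\xi_3-g_c\|<1/2$ for all its ports. The feasible gadget configurations without a color form a closed set, on which the coercive cost exceeds $10m/3$. They therefore cost at least $10m/3+\beta_0$, for a constant $\beta_0>0$ independent of the graph.

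**The gap.** Let the graph have $n$ vertices, so that $N=n(3m+|\mathcal Z|)$. Given a proper 3-coloring, give the ports of a vertex of color $c$ the displacement $\xi_3=g_c$, and give each pair of helpers the other two vectors. Set $\xi_2=\xi_4=\frac34\xi_3$ and leave the guards in place. This plan is feasible, so $G_0^*=10mn/3$.

Conversely, in a feasible plan two adjacent gadgets cannot have the same color, because their paired ports would be closer than one. Suppose every 3-coloring violates at least a fraction $\beta$ of the edges. There are at least $n/2$ edges, so at least $\beta n/(2m_0)$ gadgets have no color. Hence
$$G_0^*\ge\frac{10mn}3+\frac{\beta_0\beta n}{2m_0}.$$
The two cases are separated by a constant gap in $G_0^*/N$. For small $\theta$ the instances are feasible and $\gamma=O(\theta^2)$. By (6), a constant gap remains in $\Delta(J_0^*)$. The explicit workspace radius of Section III-B is polynomial in $N$. ∎

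## V. Team-Wide Collision Risk

Problem 1 uses a sufficient condition for pairwise safety. This section drops that surrogate and considers the exact constraint
$$\mathbb P\big[\|p_k^i-p_k^j\|<s\text{ for some }k\in\mathcal K\text{ and }i\ne j\big]\le\epsilon.\tag{17}$$
Let $J^*_{\rm team}$ be the infimum of $J$ over all causal policies that satisfy (4) and (17).

**Theorem 4** *(Comparison with All Causal Policies):* Let Assumptions 1 and 2 hold with $\sigma>0$ and no obstacles. Fix $T$, $s$ and $\epsilon$, and draw the agents from a fixed finite list of models for which (4) can be met. Run Algorithm 1 with $d$ replaced by
$$d_N=s+2\sigma\sqrt{\log N}.$$
For all large $N$, its output satisfies (4) and (17), and
$$\Delta(J)\le\frac{\Delta(J^*_{\rm team})}{\sqrt{1-\epsilon}}+O\Big(\frac{N^{1/q}}{(\log N)^{1/4}}\Big),\tag{18}$$
uniformly in the boundary means. In particular, if $J^*_{\rm team}$ is at least of order $N^{1+2/q}$, then $J\le(1+o(1))J^*_{\rm team}/(1-\epsilon)$.

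*Proof:* Let $G^*$ be the value of Problem 2 with distance $d_N$. The proof of (14) holds for any lattice spacing, so
$$\Delta(J)\le\sqrt{G^*/N}+O(d_N).\tag{19}$$

**Risk of the output.** Two agents whose waypoints are $td_N$ apart, with $t\ge1$, collide with probability at most
$$\Phi\Big(-\frac{td_N-s}{\sqrt2\,\sigma}\Big)\le\Phi\big(-t\sqrt{2\log N}\big)\le\frac{N^{-t^2}}{\sqrt{4\pi\log N}}.$$
The sum of $N^{-t^2}$ over the nonzero lattice vectors is $O(1/N)$. Summing over agents and times bounds the probability in (17) by some $\epsilon_N=O(1/\sqrt{\log N})$.

**Safe commands are nearly a packing.** Take any causal policy that satisfies (4) and (17), and let $J'$ be its cost. Put
$$\alpha=(\log N)^{-1/4},\qquad d'=d_N-3\alpha,\qquad M=\lceil N/(\log N)^q\rceil,$$
with $N$ so large that $\alpha<s<d'$. Call a pair *close* at time $k$ if $\|c_k^i-c_k^j\|<d'$.

Given $\mathcal F_{k-r}$, a close pair collides when $\eta_k^i-\eta_k^j\sim\mathcal N(0,2\sigma^2I)$ falls in a ball of radius $s$ whose center has norm less than $d'$. That ball contains a ball of radius $\alpha$ whose points have norm at most $d'-s+2\alpha=2\sigma\sqrt{\log N}-\alpha$. The conditional collision probability is therefore at least
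$$\beta_N=C_1\,\alpha^qN^{-1}\exp\big((\log N)^{1/4}/\sigma\big)$$
for a constant $C_1>0$. For large $N$ we have $M\beta_N\ge2\log N$.

Let $\mathcal A_k\in\mathcal F_{k-r}$ be the event that there are $M$ disjoint close pairs at time $k$. Disjoint pairs collide conditionally independently. On $\mathcal A_k$, the conditional probability of no collision at time $k$ is thus at most $(1-\beta_N)^M\le N^{-2}$. By (17),
$$\mathbb P\Big[\bigcup_{k\in\mathcal K}\mathcal A_k\Big]\le\epsilon+TN^{-2}.$$

Outside this union, deleting a maximal family of disjoint close pairs removes fewer than $2M$ agents at each time and leaves $d'$-separated commands. Lemma 2 then moves the commands $c=(c_k^i)_{k\in\mathcal K}$ to a feasible point of Problem 2, each by at most
$$R_N=3d_N+d_N(2M)^{1/q}+3\alpha N^{1/q}=O(\alpha N^{1/q}).$$
By (5),
$$\sqrt{\mathbb E[G(c)]/N}\ge\sqrt{1-\epsilon-TN^{-2}}\,\sqrt{G^*/N}-R_N\sqrt{hT}.$$
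Lemma 2 with $M_1=N$, applied to the nominal waypoints, gives $\sqrt{G^*/N}=O(d_NN^{1/q})$. The term $TN^{-2}$ is therefore negligible, and
$$\sqrt{\mathbb E[G(c)]/N}\ge\sqrt{1-\epsilon}\,\sqrt{G^*/N}-O(\alpha N^{1/q}).\tag{20}$$

**From commands to cost.** By (1) and (2), the realized state and control sequence of agent $i$ is a linear function $\mathcal L_i(x_0^i,c^i,x_T^i,w^i)$, where $c^i$ collects its commands for the free times. The nominal sequence is $\mathcal L_i(\mu_{\rm s}^i,\bar y^i,\mu_{\rm f}^i,0)$.

Expand (3) about the nominal sequence. The cross term vanishes, because the nominal sequence is optimal among mean trajectories with the prescribed boundary values. With $\|\cdot\|_i$ the seminorm in (3), this gives
$$J'-\bar J=\sum_i\mathbb E\big\|\mathcal L_i(0,c^i-\bar y^i,0,0)+\mathcal L_i(x_0^i-\mu_{\rm s}^i,0,x_T^i-\mu_{\rm f}^i,w^i)\big\|_i^2.$$
The first term has squared seminorm $\|c^i-\bar y^i\|_{H_i}^2$. The second has uniformly bounded second moment, by (4). Minkowski's inequality gives
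$$\Delta(J')\ge\sqrt{\mathbb E[G(c)]/N}-O(1).$$
Combining this with (19) and (20), and taking the infimum over policies, proves (18). The final assertion follows as in Corollary 1. ∎

**Remark 3** *(The Factor $1-\epsilon$):* This factor arises because (17) allows a randomized policy to ignore safety with probability close to $\epsilon$. Let the team toss one shared coin, tracking $\bar y$ with probability $\epsilon-\epsilon_N$ and $z$ otherwise. This policy satisfies (4) and (17), and costs $\bar J+(1-\epsilon+\epsilon_N)G(z)+\sum_i\gamma_i$. By (18), it is $(1+o(1))$-optimal among all causal policies whenever $J^*_{\rm team}$ is at least of order $N^{1+2/q}$.

## VI. Illustrative Example

Let single integrators with $T=2$, $Q=0$ and $R=I$ perform a feasible antipodal swap, $\mu_{\rm f}^i=-\mu_{\rm s}^i$, without obstacles. All nominal plans pass through the origin, and $G(y)=2\sum_i\|y_1^i\|^2$. By scaling, $G_0^*$ is exactly proportional to $d^2$, and by a volume comparison it is of order $d^2N^{1+2/q}$. The optimal detour is thus of order $N^{1/q}$, and LF-CS misses it by $O(1)$.

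**Stationarity is not enough.** The collinear plan $y_1^i=(i-\frac{N+1}2)\,d\,e_1$ minimizes $G$ under the collision constraints linearized at that plan. It is therefore a KKT point of Problem 2. Its value is $d^2(N^3-N)/6$, so its detour exceeds the optimum by order $N$.

**Conservative distances are costly.** The confidence-ball constraints of [1, Proposition 3] keep the means at least $s+2\kappa\sigma$ apart, which exceeds $d$ when $\sigma>0$. Even the global optimum of that formulation therefore has a detour error of order $N^{1/q}$. In contrast, (6) shows that coordinating only the means, at the distance $d$ and with tracking feedback, loses at most $\gamma$ per agent.

## VII. Conclusion

For equal-sized agents in chain form with a common isotropic position noise, the full-covariance MACS problem can be solved to within an additive constant of the globally optimal detour, for any number of agents. The running time is polynomial in the team size, horizon and workspace size, and the constant cannot be made arbitrarily small unless P = NP. For large obstacle-free tasks, the same decentralized affine feedback is nearly optimal among all causal policies under a team-wide risk bound. Unequal sizes, anisotropic noise, safety between samples, and planning with only neighbor-to-neighbor communication remain open.
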